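# Which conditioning sets certify a factorization into independent factors?

Claude

*Autonomous unpublished manuscript*

**Résumé**

*Les procédures de Gasse et Aussem trouvent les facteurs disjoints irréductibles d'une loi en testant chaque paire de variables une seule fois. Quels ensembles de conditionnement peut-on employer ? Pour les tests qui séparent deux facteurs, les choix valides sont exactement les orientations à puits unique d'une grille. En général, la question est indécidable.*

**Mots Clefs**

Indépendance conditionnelle, facteurs disjoints, indécidabilité.

**Abstract**

*The procedures of Gasse and Aussem find the irreducible disjoint factors of a distribution by testing each pair of variables once. We ask which conditioning sets may be used in these tests. For the tests that separate two factors, the valid choices are exactly the unique sink orientations of a grid, and they can be recognized four variables at a time. In general there is no effective criterion: it is undecidable whether a list with exactly one statement $V_i\perp V_j\mid\mathbf Z_{ij}$ per pair implies mutual independence. It is also undecidable whether a procedure that tests each pair once is correct, even under the Composition assumption.*

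**Keywords**

Conditional independence, disjoint factors, undecidability.

## 1 Introduction

A joint distribution has a unique finest decomposition into a product of marginals over disjoint sets of variables, its *irreducible disjoint factors* (IDFs). Gasse and Aussem [5] gave three procedures that find them. Each tests every pair of variables once, joins the pairs that fail, and returns the connected components. Only the conditioning sets differ. The first procedure conditions on all remaining variables and needs the Intersection property. The second conditions on nothing and needs Composition. The third, which we call the *sequential procedure*, updates its conditioning sets as it runs and is always correct.

This paper asks which other conditioning sets would have worked. Those of the sequential procedure become large, a drawback noted in [5], so one would like a rule describing all the alternatives. We find such a rule for the tests across a single cut, and prove that no effective rule exists in general.

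The implication problem for arbitrary lists of conditional independence statements is undecidable, as shown by Li [10] and by Kühne and Yashfe [9]. It remains so for the statements of two Bayesian networks [11]. Those results allow a pair to be constrained several times, and let the conclusion vary. Here each pair is constrained exactly once and the conclusion is fixed. This is the extreme case, since a shorter list of pairwise statements never implies mutual independence. On the positive side, Kashimura, Sei, Takemura and Tanaka [7] studied the ways of writing a mutual information as a sum of pairwise terms. We show that, across a single cut, every logically valid choice of tests comes from such an identity.

Section 2 defines schemes of tests and procedures. Section 3 classifies the valid schemes for two factors. Section 4 proves undecidability, first for schemes and then for procedures. Section 5 discusses what remains open.

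## 2 Basic concepts

Capital letters denote random variables, bold letters denote sets of them, and $\mathbf V$ is the set of all $n$ variables. Every variable takes finitely many values, but their number is not bounded in advance. We write $\perp$ for conditional independence, $H$ for entropy in bits and $I$ for mutual information. We write $A\preceq B$ when $A$ is almost surely a function of $B$. Tests are answered without error.

We use the semi-graphoid properties (Symmetry, Decomposition, Weak Union and Contraction) freely. A distribution supports *Composition* if $\mathbf A\perp\mathbf B\mid\mathbf C$ and $\mathbf A\perp\mathbf B'\mid\mathbf C$ imply $\mathbf A\perp\mathbf B\cup\mathbf B'\mid\mathbf C$ for all disjoint sets.

### 2.1 Schemes and procedures

A *disjoint factor* (DF) is a set $\mathbf F$ with $\mathbf F\perp\mathbf V\setminus\mathbf F$. The IDFs are the minimal non-empty DFs. DFs are closed under union, intersection and complement, so the IDFs partition $\mathbf V$ [5, Thm. 1].

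**Def. 1.** *A* scheme *for a partition of $\mathbf V$ consists of one test $U\perp V\mid\mathbf Z_{UV}$, with $\mathbf Z_{UV}\subseteq\mathbf V\setminus\{U,V\}$, for each unordered pair of variables in different blocks. It is* sound *if the blocks are DFs of every distribution that passes all its tests.*

For the partition into singletons, soundness means that the $\binom n2$ statements imply mutual independence.

**Def. 2.** *A* pairwise procedure *on $\mathbf V$ is a decision tree that tests each pair exactly once along every branch, and returns the connected components of the graph of failed tests. It is* correct *for a class of distributions if it returns the IDFs of each of them.*

The two variables of a failed test lie in the same IDF [5, Lem. 2]. A run therefore returns the IDFs if and only if each component it returns is a DF.

The sequential procedure [5, Thm. 8] tests each $V_i$ against $V_{i+1},\dots,V_n$ in turn. It conditions on $V_1,\dots,V_{i-1}$ and on the later variables that have already passed their test with $V_i$.

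### 2.2 Expanding and linking

The *expansion* of a statement $U\perp\{S_1,\dots,S_k\}\mid\mathbf C$ is the list of tests
$$U\perp S_i\mid\mathbf C\cup\{S_1,\dots,S_{i-1}\},\qquad i=1,\dots,k.$$
It is equivalent to the statement.

To *link* two variables $U,V$ is to append the same fresh fair bit to both. For disjoint sets, this adds $1$ to $I(\mathbf A;\mathbf B\mid\mathbf C)$ if one of $U,V$ is in $\mathbf A$ and the other in $\mathbf B$. Otherwise it leaves that quantity unchanged. In particular, pairwise tests cannot certify a partition while leaving a pair from different blocks untested.

## 3 Problem analysis

We begin with the schemes whose soundness comes from a chain rule. Proofs for this section and the next are in the Appendix.

### 3.1 Additive schemes

Call a scheme *additive* if every distribution satisfies
$$\sum_{\text{tests}}I(U;V\mid\mathbf Z_{UV})=\sum_{\text{blocks }\mathbf F}H(\mathbf F)-H(\mathbf V).\tag{1}$$
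The right side vanishes exactly when the blocks are mutually independent, so additive schemes are sound.

A set is *mixed* if it meets at least two blocks. The test on $U,V$ *spans* $\mathbf S$ if $\{U,V\}\subseteq\mathbf S\subseteq\mathbf Z_{UV}\cup\{U,V\}$. The next lemma applies standard tools from the imset and lattice approaches to conditional independence [14, 16].

**Lem. 1.** *In a sound scheme, every mixed set is spanned by at least one test. A scheme is additive iff every mixed set is spanned by exactly one test.*

**Ex. 1.** *Take the partition into singletons. The scheme $\mathbf Z_{ij}=\{V_k:i<k<j\}$, familiar from vines [1], is additive. When all its tests hold, the sequential procedure uses $\mathbf Z_{ij}=\{V_k:k<j,\ k\ne i\}$ for $i<j$. This scheme is sound, but it is not additive for $n\ge3$, since $n-1$ tests span $\mathbf V$.*

Spanning every mixed set does not make a scheme sound.

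**Ex. 2.** *For the blocks $\{X,X'\}$ and $\{Y,Y'\}$, consider*
$$X\perp Y\mid\{X',Y'\},\qquad X'\perp Y'\mid\{X,Y\},\qquad X\perp Y',\qquad X'\perp Y.$$
*Every mixed set is spanned. Let $X,X'$ be independent and uniform modulo $3$, and let $Y=X+X'$ and $Y'=X-X'$. Any two of these variables are independent and determine the others. All four tests hold, yet the blocks are dependent.*

### 3.2 Two factors

Consider a scheme for two blocks $\mathbf X,\mathbf Y$. For $X,X'\in\mathbf X$ and $Y,Y'\in\mathbf Y$, write
$$X'<_YX\ \text{ if }X'\in\mathbf Z_{XY},\qquad\qquad Y'<_XY\ \text{ if }Y'\in\mathbf Z_{XY}.$$

**Thm. 2.** *For a scheme with two blocks, the following are equivalent.*

1. *The scheme is sound.*
2. *The scheme is additive.*
3. *All the relations $<_X$ and $<_Y$ are strict total orders. Moreover, for all $X\ne X'$ and $Y\ne Y'$, the orders $<_Y,<_{Y'}$ agree on $\{X,X'\}$ or the orders $<_X,<_{X'}$ agree on $\{Y,Y'\}$.*

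Condition 3 can be checked in time $O(n^4)$. It also has a graphical reading. Orient each row and column of the grid $\mathbf X\times\mathbf Y$ upwards in its order. A test spans $\mathbf A\cup\mathbf B$ exactly when it is a sink of the subgrid $\mathbf A\times\mathbf B$. Sound schemes are thus the *unique sink orientations* of the grid, introduced in the study of linear programming and complementarity problems [4].

The sizes of the conditioning sets in an additive scheme with two blocks are known to be forced [7, Prop. 1]. Theorem 2 extends this to every correct procedure.

**Cor. 3.** *Let a pairwise procedure be correct for all distributions, and let $\{\mathbf X,\mathbf Y\}$ partition $\mathbf V$. Consider the branch on which exactly the tests between $\mathbf X$ and $\mathbf Y$ hold. For all $0\le s<|\mathbf X|$ and $0\le t<|\mathbf Y|$, exactly one of these tests conditions on $s$ variables of $\mathbf X$ and $t$ variables of $\mathbf Y$.*

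On this branch, the tests across the cut condition on $(n-2)/2$ variables on average, however the procedure is designed.

## 4 Generic schemes and procedures

We now show that Theorem 2 has no effective extension to arbitrary partitions.

### 4.1 An encoding with one test per pair

**Def. 3.** *A* system *on the indices $1,\dots,m$ is a set of* dependencies *$(f;g,h)$, with $g\le h$ and $f\notin\{g,h\}$, and of* independencies *$\{g,h\}$, with $g<h$. It must contain $(f;m,m)$ for every $f<m$. A* solution *is a family of random variables $\xi_1,\dots,\xi_m$ with $\xi_f\preceq(\xi_g,\xi_h)$ for each dependency and $\xi_g\perp\xi_h$ for each independency. It is* non-trivial *if $\xi_m$ is not constant.*

Our source of undecidability is the following reformulation of a theorem of Kühne and Yashfe [9].

**Lem. 4.** *It is undecidable whether a system has a non-trivial solution.*

There are two obstacles to turning a system into a scheme. First, a system constrains the same variables many times. We therefore represent $\xi_e$ as the information common to several *holders*, each carrying at most one constraint. Other variables, the *readers*, make that information available for conditioning. Second, when there is no non-trivial solution, the tests must exclude every dependence among the auxiliary variables as well. The order of the variables is chosen to achieve this.

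**Variables.** The first variable is $O$. It is followed by groups $1,\dots,m$, in this order.

Group $e$ begins with its holders $B_{e,1},\dots,B_{e,k_e}$. There is one for each dependency $(e;g,h)$, one for each independency containing $e$, and one spare, so that $k_e\ge1$.

The rest of the group consists of *chains*, placed one after another. A chain in group $e$ is a sequence of new readers $Y_1,\dots,Y_{k_e}$. The *parents* of $Y_i$ are $Y_{i-1}$ and $B_{e,i}$, where $Y_0=O$. The *output* of the chain is $Y_{k_e}$. The chains are as follows.

- Each dependency $\delta=(f;g,h)$ has a first chain in group $g$, with output $L_\delta$. It has a second, later chain in group $h$, with output $R_\delta$.
- One further chain ends group $m$. Its output $K$ is the last variable.

For a reader $Y\ne K$, let $\mathbf W_Y$ consist of $O$ and the holders of its group, together with $L_\delta$ if $Y$ lies in the second chain of $\delta$. Let $\mathbf W_K=\mathbf V\setminus\{K\}$.

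**Active tests.**

- (A1) For the holder $B$ of a dependency $\delta$: $\;B\perp O\mid\{L_\delta,R_\delta\}$.
- (A2) For the two holders of an independency, $B$ before $B'$: $\;B'\perp B$.
- (A3) For a reader $Y$ with parents $P,Q$: $\;Y\perp P\mid Q$ and $Y\perp Q\mid P$.
- (A4) For the same reader: the expansion of $Y\perp\mathbf W_Y\setminus\{P,Q\}\mid\{P,Q\}$.

Each test is written with the later of its two variables first. We say that this variable *owns* the test.

**Passive tests.** For $U\ne K$, split the variables before $U$ into three sets. The set $\mathbf A_U$ contains those paired with $U$ in an active test. If $U$ owns a test (A1), then $\mathbf C_U$ contains those of $L_\delta,R_\delta$ that precede $U$. Otherwise $\mathbf C_U$ is empty. The set $\mathbf D_U$ contains the rest. The passive tests of $U$ are the expansions of
$$U\perp\mathbf C_U\mid K\qquad\text{and}\qquad U\perp\mathbf D_U\mid\mathbf A_U\cup\mathbf C_U\cup\{K\}.$$

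Each variable now owns exactly one test with each earlier variable. We have thus defined a scheme for the partition into singletons.

**Lem. 5.** *For every system, this scheme has the following properties.*

1. *Given a solution, set $O=\xi_m$ and set every variable of group $e$ equal to $\xi_e$. The resulting distribution $q$ passes all the tests.*
2. *If the system has no non-trivial solution, the active tests imply $K\perp\mathbf V\setminus\{K\}$.*
3. *The active and passive tests, together with $K\perp\mathbf V\setminus\{K\}$, imply mutual independence.*

### 4.2 For any probability distribution

**Thm. 6.** *No algorithm decides, given $n$ and one set $\mathbf Z_{ij}\subseteq\mathbf V\setminus\{V_i,V_j\}$ for each $i<j$, whether the statements $V_i\perp V_j\mid\mathbf Z_{ij}$ imply that $V_1,\dots,V_n$ are mutually independent.*

With two blocks, the proof of Theorem 2 refutes every unsound scheme using variables with at most three values. Also, by (1), a sound scheme whose tests nearly hold certifies that the blocks are nearly independent. Both features are lost for the partition into singletons.

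**Cor. 7.** *Consider schemes for the partition into singletons.*

1. *There is no computable function $b$ such that every unsound scheme on $n$ variables has a counterexample with at most $b(n)$ values per variable.*
2. *There is a sound scheme for which no constant $c$ satisfies*
$$\sum_iH(V_i)-H(\mathbf V)\le c\sum_{i<j}I(V_i;V_j\mid\mathbf Z_{ij})$$
*for all distributions. In particular, its soundness does not follow from the semi-graphoid properties.*

Implications with no linear error bound were known for unrestricted lists of statements [8].

### 4.3 Under the Composition assumption

Under Composition, marginal tests suffice to find the IDFs [5, Thm. 7]. One might therefore expect correct procedures to be easy to recognize under this assumption. They are not.

**Thm. 8.** *From a system one can compute a pairwise procedure with the following properties.*

1. *If the system has no non-trivial solution, the procedure is correct for all distributions.*
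2. *Otherwise, it errs on a distribution that supports Composition.*

*Hence correctness of pairwise procedures is undecidable for every class containing the distributions that support Composition.*

The only doubtful output of this procedure is a split into two factors. This is consistent with Theorem 2, because a procedure can also exploit tests that hold inside a factor.

## 5 Discussion

We asked which conditioning sets can replace those of [5]. Across a single cut there is a local rule, and it leaves no freedom in the sizes of the conditioning sets. For mutual independence, validity is undecidable at the smallest possible number of tests. Unsound schemes can be enumerated by searching for counterexamples, so sound schemes cannot be. Any effective list of valid designs must therefore miss some.

These results concern exact tests and variables with arbitrarily many values. With a given bound on the number of values, soundness is decidable by quantifier elimination over the reals [17].

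Two cases are not settled here. The first is a fixed number $k\ge3$ of blocks, since Theorem 6 uses unboundedly many. The second is the Intersection assumption. Our counterexamples violate it through the tests (A3), so a different encoding would be needed.

## References

[1] T. Bedford and R. M. Cooke. Vines: a new graphical model for dependent random variables. *Annals of Statistics* 30 (2002).

[2] I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems.* 2nd ed. Cambridge University Press, 2011.

[3] P. Gács and J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory* 2 (1973).

[4] B. Gärtner, W. D. Morris and L. Rüst. Unique sink orientations of grids. *Algorithmica* 51 (2008).

[5] M. Gasse and A. Aussem. Algorithmes de factorisation d'une loi de probabilité jointe en facteurs independents et minimaux. We follow the numbering of this version. See also: Identifying the irreducible disjoint factors of a multivariate probability distribution. *PMLR* 52 (2016), p. 183–194.

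[6] A. W. Ingleton. Representation of matroids. In: *Combinatorial Mathematics and its Applications.* Academic Press, 1971.

[7] T. Kashimura, T. Sei, A. Takemura and K. Tanaka. Properties of semi-elementary imsets as sums of elementary imsets. arXiv:1105.6027 (2011).

[8] B. Kenig and D. Suciu. Integrity constraints revisited: from exact to approximate implication. *ICDT.* 2020.

[9] L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465 (2022).

[10] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory* 69 (2023).

[11] C. T. Li. A pair of Bayesian network structures has undecidable conditional independencies. arXiv preprint (2024).

[12] F. Matúš. Matroid representations by partitions. *Discrete Mathematics* 203 (1999).

[13] F. Matúš. Algebraic matroids are almost entropic. *Proceedings of the AMS* 152 (2024).

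[14] M. Niepert, D. Van Gucht and M. Gyssens. On the conditional independence implication problem: a lattice-theoretic approach. *UAI.* 2008.

[15] J. M. Peña. Representing independence models with elementary triplets. arXiv:1612.01095 (2016).

[16] M. Studený. *Probabilistic Conditional Independence Structures.* Springer, 2005.

[17] A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.

## A Proofs

When we specify a distribution on a subset of $\mathbf V$, the other variables are constant.

*Proof of Lemma 1.* Let $\mathbf S$ be mixed. Make its variables bits, uniformly distributed subject to having an even sum. A test then has mutual information $1$ if it spans $\mathbf S$, and $0$ otherwise. The right side of (1) equals $1$. So soundness requires at least one spanning test, and additivity requires exactly one.

Conversely, take any distribution. By Möbius inversion, write $-H(\mathbf T)=\sum_{\mathbf S\subseteq\mathbf T}\mu(\mathbf S)$ for all $\mathbf T$, with $\mu(\emptyset)=0$. Then $I(U;V\mid\mathbf Z_{UV})$ is the sum of $\mu$ over the sets spanned by the test. The right side of (1) is the sum of $\mu$ over the mixed sets. Spanned sets are mixed, so (1) holds if each mixed set is spanned exactly once. □

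*Proof of Theorem 2.* We already know that 2 implies 1.

*1 implies 3.* Fix $Y$. Lemma 1, applied to $\mathbf A\cup\{Y\}$, shows that each non-empty $\mathbf A\subseteq\mathbf X$ has an element lying above all its other elements under $<_Y$. If both $X'<_YX$ and $X<_YX'$, then a fair bit $X=X'=Y$ passes all the tests, contrary to soundness. So $<_Y$ is asymmetric. The cases $|\mathbf A|=2$ and $|\mathbf A|=3$ now show that it is total and transitive. The same holds for each $<_X$.

Suppose that both agreements fail for some $X,X',Y,Y'$. Name the variables so that $X'<_YX$ and $X<_{Y'}X'$. There are two cases.

- If $Y'<_XY$ and $Y<_{X'}Y'$, the scheme restricted to these four variables is that of Example 2, which is unsound.
- If $Y<_XY'$ and $Y'<_{X'}Y$, no test spans $\{X,X',Y,Y'\}$, contrary to Lemma 1.

*3 implies 2.* Suppose that distinct tests $(X,Y)$ and $(X',Y')$ span the same set. If $Y=Y'$, then $<_Y$ has two greatest elements in that set, which is impossible. The case $X=X'$ is the same. Otherwise we have $X'<_YX$, $X<_{Y'}X'$, $Y'<_XY$ and $Y<_{X'}Y'$, so both agreements fail. Hence no set is spanned twice.

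Suppose now that some mixed set is not spanned. Take a minimal one, $\mathbf S=\mathbf A\cup\mathbf B$, with $\mathbf A\subseteq\mathbf X$ and $\mathbf B\subseteq\mathbf Y$. Since the orders are total, $|\mathbf A|,|\mathbf B|\ge2$. For $U\in\mathbf S$, let $t_U$ be the test spanning $\mathbf S\setminus\{U\}$. The variable $U$ does not occur in $t_U$, since otherwise $t_U$ would span $\mathbf S$. All other variables of $\mathbf S$ do occur in it, so the tests $t_U$ are distinct.

Let $X\in\mathbf A$ and $Y\in\mathbf B$. Then $Y$ belongs to the tested pair of $t_X$, or $X$ belongs to the tested pair of $t_Y$. Otherwise both tests would span $\mathbf S\setminus\{X,Y\}$. Each tested pair has one member in each block, so
$$|\mathbf A||\mathbf B|\le|\mathbf A|+|\mathbf B|.$$
This forces $|\mathbf A|=|\mathbf B|=2$. By condition 3 and symmetry, we may assume that the two orders indexed by $\mathbf B$ have the same greatest element $X$ in $\mathbf A$. Let $Y$ be the greatest element of $\mathbf B$ under $<_X$. Then $(X,Y)$ spans $\mathbf S$, a contradiction. By Lemma 1, the scheme is additive. □

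*Proof of Corollary 3.* The tests between $\mathbf X$ and $\mathbf Y$ on this branch form a scheme. Take a distribution that passes it, and link all pairs inside $\mathbf X$ and all pairs inside $\mathbf Y$. The procedure then follows this branch and returns $\{\mathbf X,\mathbf Y\}$. So $\mathbf X\perp\mathbf Y$ holds after linking, and therefore also before. The scheme is thus sound, and hence additive.

Let $N_{st}$ count its tests of type $(s,t)$. Give each mixed set $\mathbf A\cup\mathbf B$ the weight $\alpha^{|\mathbf A|-1}\beta^{|\mathbf B|-1}$. Summing these weights test by test, and then directly, gives
$$\sum_{s,t}N_{st}(1+\alpha)^s(1+\beta)^t=\frac{(1+\alpha)^{|\mathbf X|}-1}{\alpha}\cdot\frac{(1+\beta)^{|\mathbf Y|}-1}{\beta}=\sum_{s<|\mathbf X|}\sum_{t<|\mathbf Y|}(1+\alpha)^s(1+\beta)^t.$$
Hence every $N_{st}$ equals $1$. □

*Proof of Lemma 4.* A matroid on $E$ with rank function $r$ is *entropic* if there are discrete variables $(X_e)_{e\in E}$ and $\lambda>0$ such that $\lambda H(X_S)=r(S)$ for all $S\subseteq E$. Whether a given matroid is entropic is undecidable [9, Thm. 1.2].

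Connected components of rank at most one can be represented independently for any $\lambda$, so we delete them. If nothing remains, the matroid is entropic. Otherwise every remaining element lies in a circuit of size at least three.

Build a system with one index for each non-empty $S\subseteq E$, and one index $s_{ef}$ for each pair with $r(\{e,f\})=2$. The last index is $E$. Impose the following constraints:

- $\xi_R\preceq(\xi_S,\xi_T)$ whenever $r(R\cup S\cup T)=r(S\cup T)$ and $R\notin\{S,T\}$;
- $\xi_S\perp\xi_T$ whenever $r(S)+r(T)=r(S\cup T)$;
- the variables $\xi_e,\xi_f,\xi_{s_{ef}}$ are pairwise independent, each is a function of the other two, and $\xi_{s_{ef}}\preceq\xi_E$.

In a solution, all the $\xi_e$ have the same entropy $c$. This follows from the first rule for pairs of rank one, and from the third for pairs of rank two. By the first rule, $\xi_S$ and $(\xi_e)_{e\in S}$ determine each other. Adding an element to $S$ adds $c$ to the entropy if it raises the rank, and adds $0$ otherwise. Thus $H(\xi_S)=c\,r(S)$, and a non-trivial solution makes the matroid entropic.

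Conversely, take an entropic representation and a circuit $C$ with $|C|\ge3$. Each value $x$ of $X_C$ with positive probability satisfies $p(x)=\prod_{f\in C\setminus\{e\}}p(x_f)$ for every $e\in C$. So $p(x_e)$ is the same for all $e\in C$. Any two variables of $C$ are independent, so all pairs of their values occur, and hence they are uniform. All the $X_e$ have the same entropy, so all are uniform on sets of the same finite size $d\ge2$. Identify these sets with $\mathbb Z/d\mathbb Z$. Then $\xi_S=X_S$ and $\xi_{s_{ef}}=X_e+X_f$ form a non-trivial solution. □

The remaining proofs use the *common part* $A\wedge B$ of Gács and Körner [3]. Join the values $a$ and $b$ when $p(a,b)>0$. Then $A\wedge B$ is the connected component of this bipartite graph in which $(A,B)$ falls. We have $T\preceq A\wedge B$ iff $T\preceq A$ and $T\preceq B$. The following facts are standard; the second is the double Markov lemma [2].

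**Lem. 9.**

1. *If $A\perp B\mid C$, then $A\wedge B\preceq C$.*
2. *If $Y\perp A\mid B$ and $Y\perp B\mid A$, then $Y\perp(A,B)\mid A\wedge B$.*
3. *If $Y\perp W\mid T$ and $T\preceq T'\preceq W$, then $Y\perp W\mid T'$.*

*Proof of Lemma 9.* For 1, we have $H(A\wedge B\mid C)\le I(A;B\mid C)=0$. For 2, we have $p(y\mid a)=p(y\mid a,b)=p(y\mid b)$ on each edge of the graph, so this quantity is constant on each component. For 3, the law of $Y$ given $W$ depends only on $T$, and hence only on $T'$. □

*Proof of Lemma 5.*

*Part 1.* The tests (A2) hold because $\xi_g\perp\xi_h$. In every other test, the conditioning set determines the owner. For (A1) this is the dependency itself. In the remaining tests, the owner equals some $\xi_e$ and the conditioning set contains a variable equal to $\xi_e$ or to $\xi_m$. In both cases it determines $\xi_e$.

*Part 2.* Take a distribution that passes the active tests, and define
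$$\xi_e=O\wedge B_{e,1}\wedge\dots\wedge B_{e,k_e}.$$
We will show that these variables solve the system.

Fix a chain in group $e$. Put $\eta_0=O$ and $\eta_i=\eta_{i-1}\wedge B_{e,i}$. We claim that
$$Y_i\perp\mathbf W_{Y_i}\mid\eta_i\qquad(1\le i\le k_e).\tag{2}$$
We argue by induction on $i$. First, $Y_{i-1}\perp B_{e,i}\mid\eta_{i-1}$. For $i=1$ this holds because $Y_0=\eta_0$. For $i>1$ it follows from the induction hypothesis, since $B_{e,i}\in\mathbf W_{Y_{i-1}}$.

Let $T=Y_{i-1}\wedge B_{e,i}$. Lemma 9.1 gives $T\preceq\eta_{i-1}$. Since also $T\preceq B_{e,i}$, we have $T\preceq\eta_i$. By (A3) and Lemma 9.2, $Y_i\perp(Y_{i-1},B_{e,i})\mid T$. The variable $T$ is a function of the two parents, so Contraction with (A4), followed by Decomposition, gives $Y_i\perp\mathbf W_{Y_i}\mid T$. Finally, $T\preceq\eta_i\preceq O$ and $O\in\mathbf W_{Y_i}$, so Lemma 9.3 yields (2).

Now take a dependency $\delta=(f;g,h)$. Applied to the outputs of its two chains, (2) gives
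$$L_\delta\perp O\mid\xi_g\qquad\text{and}\qquad R_\delta\perp(O,L_\delta)\mid\xi_h.$$
Both $\xi_g$ and $\xi_h$ are functions of $O$. The law of $(L_\delta,R_\delta)$ given $O$ is therefore $p(l\mid\xi_g)\,p(r\mid\xi_h)$, and so
$$(L_\delta,R_\delta)\perp O\mid(\xi_g,\xi_h).\tag{3}$$
The variable $\xi_f$ is a function of $O$ and also of the holder of $\delta$. By (A1) and Lemma 9.1, $\xi_f\preceq(L_\delta,R_\delta)$. Thus $\xi_f$ is a function of each side of (3). A second use of Lemma 9.1 gives $\xi_f\preceq(\xi_g,\xi_h)$.

For an independency $\{g,h\}$, the variables $\xi_g$ and $\xi_h$ are functions of its two holders. They are therefore independent by (A2).

We have obtained a solution, so $\xi_m$ is constant by hypothesis. For the output of the last chain, (2) reads $K\perp\mathbf V\setminus\{K\}\mid\xi_m$. This proves part 2.

*Part 3.* Call a variable *free* if it is independent of the set of all earlier variables. We must show that every variable is free. This is trivial for $O$ and assumed for $K$. We treat the groups from last to first, and the variables within a group from first to last.

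Fix a group $e$. Let $\mathbf T$ consist of $K$ and all variables of later groups, and suppose that these are free. They form a final segment of the order, so $\mathbf T\perp\mathbf V\setminus\mathbf T$. Members of $\mathbf T$ can therefore be deleted from the conditioning set of any test between variables outside $\mathbf T$.

Let $B$ be a holder of group $e$. If it owns a test (A1), then $L_\delta$ and $R_\delta$ lie outside group $e$, because $f\notin\{g,h\}$ in Definition 3. Each of them is thus in $\mathbf C_B$ or in $\mathbf T$. If $B$ owns no test (A1), then $\mathbf C_B$ is empty and its active test, if any, is unconditional. In all cases, after deleting $\mathbf T$, the tests owned by $B$ say that
$$B\perp\mathbf C_B,\qquad B\perp\mathbf A_B\mid\mathbf C_B,\qquad B\perp\mathbf D_B\mid\mathbf A_B\cup\mathbf C_B.$$
By Contraction, $B$ is free.

Let $Y\ne K$ be a reader of group $e$, with parents $P,Q$. The later parent belongs to group $e$ and precedes $Y$, so it is already known to be free. Hence $P\perp Q$, and $P\wedge Q$ is constant. By (A3) and Lemma 9.2, $Y\perp\{P,Q\}$. With (A4) this gives $Y\perp\mathbf A_Y$. After deleting $K$, the passive tests give $Y\perp\mathbf D_Y\mid\mathbf A_Y$. Since $\mathbf C_Y$ is empty, $Y$ is free. This completes the induction. □

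*Proof of Theorem 6.* The scheme of Section 4.1 is computable from the system. If there is a non-trivial solution, the distribution $q$ of Lemma 5.1 passes the scheme and has $O=K$ non-constant. The scheme is then unsound. If there is none, the scheme is sound by parts 2 and 3 of Lemma 5. Lemma 4 completes the proof. □

*Proof of Corollary 7.* Given a bound on the number of values, the existence of a non-product distribution passing a scheme is a first-order sentence over the reals. It is therefore decidable [17]. A computable $b$ would thus contradict Theorem 6.

For part 2, we use Ingleton's example [6]. Let $M$ be the matroid of algebraic independence over $\mathbb F_2$ of the following elements of $\mathbb F_2(x,y,z)$:
$$x,\ y,\ z,\quad x+y,\ x+z,\ y+z,\ x+y+z,\quad xy,\ xz,\ yz,\ xyz.$$
It is connected, has rank three, and contains both the Fano and the non-Fano matroid. In an entropic representation by uniform variables with $d$ values, the former requires $d$ to be even and the latter requires $d$ to be odd [12]. So $M$ is not entropic. Its system from the proof of Lemma 4 has no non-trivial solution, and the resulting scheme is sound.

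Enlarge $M$ by one element $e+f$ for each index $s_{ef}$. The enlarged matroid is still algebraic. By [13], for every $\varepsilon>0$ it admits variables $X_e$ and a number $\lambda>0$ with $|\lambda H(X_S)-r(S)|<\varepsilon$ for all $S$. Put $\xi_S=X_S$ and $\xi_{s_{ef}}=X_{e+f}$. For each constraint of the system, the corresponding quantity $H(\xi_f\mid\xi_g,\xi_h)$ or $I(\xi_g;\xi_h)$ is at most $3\varepsilon/\lambda$.

Define $q$ from these variables as in Lemma 5.1. By the proof of that part, the mutual information of each test is zero or is bounded by one of these quantities. On the other hand,
$$\sum_iH(V_i)-H(\mathbf V)\ge I(O;K)=H(\xi_m)\ge(3-\varepsilon)/\lambda.$$
Letting $\varepsilon\to0$ excludes every constant $c$.

Finally, in each semi-graphoid rule, the mutual information of the conclusion is at most the sum of those of the premises. A derivation of all the statements $V_i\perp\{V_1,\dots,V_{i-1}\}$ would therefore supply a constant $c$. □

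*Proof of Theorem 8.* Take the scheme of Section 4.1. Let $\mathbf U$ be the set of its variables other than $K$, and add a new variable $J$. The procedure has two phases.

*Phase 1.* Start the sequential procedure on $\mathbf U\cup\{J\}$, with $J$ first. If all the tests between $J$ and $\mathbf U$ fail, abandon it and test the pairs within $\mathbf U$ as the scheme prescribes. Otherwise, complete it. Call the run *special* if the sequential procedure was abandoned and all active tests within $\mathbf U$ held.

*Phase 2.* In a special run, perform the scheme's tests between $K$ and $\mathbf U$, and then test $K\perp J\mid\mathbf U$. In any other run, for each component $\mathbf F$ found in Phase 1, perform the expansion of
$$K\perp\mathbf F\mid(\mathbf U\cup\{J\})\setminus\mathbf F.\tag{4}$$

Every pair is tested exactly once. The components after Phase 1 are the IDFs of the marginal on $\mathbf U\cup\{J\}$. This follows from [5, Thm. 8] if the sequential procedure was completed. If it was abandoned, the failed tests of $J$ show that this marginal has a single IDF.

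*Part 1.* Consider first a run that is not special. If (4) holds for $\mathbf F$, then $\mathbf F$ is a DF of the whole distribution by Contraction. The other components merge with $K$ into one set. That set is the complement of a union of DFs, so it is a DF too. The output is therefore correct.

In a special run, if some test of $K$ fails, the graph is connected and the output is correct. Otherwise all active tests hold, and Lemma 5.2 gives $K\perp\mathbf U$. Together with $K\perp J\mid\mathbf U$, this makes $\{K\}$ and its complement DFs. The output is again correct.

*Part 2.* Take $q$ from a non-trivial solution, with $J$ constant. Obtain $p$ by linking every pair within $\mathbf U\cup\{J\}$ that carries no active test. On $p$ the run is special and all tests of $K$ hold. The procedure returns $\{K\}$ as a factor, although $K$ and $O$ both determine the non-constant variable $\xi_m$.

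It remains to show that $p$ supports Composition. We first prove the case of single variables:
$$U\perp A\mid\mathbf C\ \text{ and }\ U\perp B\mid\mathbf C\quad\Longrightarrow\quad U\perp\{A,B\}\mid\mathbf C.\tag{5}$$
If the premises hold in $p$, they hold in $q$, and neither $A$ nor $B$ is linked to $U$. It then suffices to prove the conclusion in $q$.

If $U\preceq A$ in $q$, the first premise gives $U\preceq\mathbf C$, and the conclusion follows. If $A\preceq U$, it gives $A\preceq\mathbf C$, and the conclusion reduces to the second premise. The same applies to $B$. We may thus assume that both $A$ and $B$ are incomparable with $U$ under $\preceq$.

In $q$, the variables $O,K,J$ are comparable with every variable, and the variables of one group are equal. An unlinked incomparable pair is therefore of one of two kinds:

- the two holders of an independency;
- an output $L_\delta$ and a reader in the second chain of $\delta$.

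The only variables that can belong to two such pairs are the $L_\delta$. So $U=L_\delta$, and $A,B$ lie in the same chain. Then $A=B$ in $q$, and (5) follows.

The passage from single variables to sets is standard [15]; we include it for completeness. We show that $\mathbf A\perp\mathbf B\mid\mathbf C$ whenever $A\perp B\mid\mathbf C$ for all $A\in\mathbf A$ and $B\in\mathbf B$. Use induction on $|\mathbf A|+|\mathbf B|$, for all $\mathbf C$ at once. By symmetry we may assume $|\mathbf B|\ge2$. Fix $B_0\in\mathbf B$. By (5) and Weak Union, $A\perp B\mid\mathbf C\cup\{B_0\}$ for all $A\in\mathbf A$ and $B\in\mathbf B\setminus\{B_0\}$. The induction hypothesis gives
$$\mathbf A\perp B_0\mid\mathbf C\qquad\text{and}\qquad\mathbf A\perp\mathbf B\setminus\{B_0\}\mid\mathbf C\cup\{B_0\},$$
and Contraction gives $\mathbf A\perp\mathbf B\mid\mathbf C$. Together with Decomposition, this proves Composition.

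The last assertion of the theorem follows from Lemma 4. □
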